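# A short proof of the Qu–Cheng strong convergence theorem for generalized equilibrium problems and fixed-point problems in Banach space

Claude

*Autonomous unpublished manuscript*

**Abstract**

Qu and Cheng proved that a hybrid projection sequence converges strongly to a common solution of finitely many generalized equilibrium problems and countably many fixed-point problems. Their space is uniformly smooth and strictly convex with the Kadec-Klee property, and the equilibrium problems are of monotone type. The mappings are uniformly quasi-$\phi$-asymptotically nonexpansive, with a Lipschitz or Hölder condition on their iterates and a bounded set of common fixed points, and a common solution is assumed to exist. We give a short proof of the whole theorem, under a slightly weaker condition on the weights. One estimate, obtained from the three-point identity, handles both kinds of problems. No uniform convexity inequality is used, and the closedness and convexity of the solution set follow from the convergence.

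**MSC:** 47H09, 47J25

**Keywords:** Common solution, Equilibrium problem, Fixed-point problem, Shrinking projection, Three-point identity

## 1. Introduction

The shrinking projection method was introduced in Hilbert spaces by Takahashi et al. [1], and Takahashi and Zembayashi [2] applied it to equilibrium problems in Banach spaces. In 2009, Kimura and Takahashi [3] gave a particularly economical analysis for relatively nonexpansive mappings, in which the limit is first identified as a projection onto the intersection of the shrinking sets. Liu et al. [4] treated quasi-$\phi$-asymptotically nonexpansive mappings in the same class of spaces. The scheme in [3] uses a separate two-term average for each mapping. Chang et al. [5] instead averaged infinitely many mappings at once, and separated them again by a uniform convexity inequality for infinite sums. Saewan and Kumam [6] added a generalized equilibrium problem to a scheme of this kind. In 2011, Qu and Cheng [7, Theorem 3.1] proved the theorem considered here, which allows finitely many such problems. Later variants in uniformly convex and uniformly smooth spaces include [8,9]. In the recent paper [9], the average is still analysed by a modulus of uniform convexity.

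In what follows, $E$ is a real uniformly smooth and strictly convex Banach space with the *Kadec-Klee property*: $v_n\rightharpoonup v$ and $\|v_n\|\to\|v\|$ imply $v_n\to v$. The set $C\subset E$ is nonempty, closed and convex. Given $A_k:C\to E^*$ and $f_k:C\times C\to\mathbb R$ for $1\le k\le N$, put

$$g_k(z,y)=f_k(z,y)+\langle y-z,A_kz\rangle .$$

Given also $S_i:C\to C$ for $i\ge1$, the solution sets of the *generalized equilibrium problems* and of the *common fixed-point problem* are

$$\mathbb G=\{z\in C: g_k(z,y)\ge0\ \text{ for all } y\in C,\ 1\le k\le N\},\qquad \mathbb F=\{z\in C:S_iz=z\ \text{ for all } i\ge1\}.$$

The aim is to approximate a point of $\Omega=\mathbb F\cap\mathbb G$.

We identify the limit as in [3], and then make three further simplifications.

1. The uniform convexity inequality of [5,7] is replaced by an average of the three-point identity [10]. This averaged identity is known in statistics as the bias-variance decomposition for Bregman divergences [11].
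2. The remainders from the averaging step then have the same form as those from the equilibrium steps. Hence one estimate and one lemma give the convergence of all auxiliary sequences, where [7] needs separate arguments for the two problems.
3. No preliminary result on the structure of $\mathbb F$ or $\mathbb G$ is needed, nor the uniqueness of the resolvents or a description of their fixed points.

The individual tools are known; the contribution is this way of combining them. We quote only the standard facts in Remark 2.1 and prove every lemma.

## 2. Preliminaries

Let $J$ be the normalized duality mapping, determined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$, and let

$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$

This function is convex and weakly lower semicontinuous in $x$, and

$$(\|x\|-\|y\|)^2\le\phi(x,y)\le(\|x\|+\|y\|)^2. \tag{2.1}$$

Expanding the definition gives the *three-point identity*

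$$\phi(y,u)=\phi(y,z)+\phi(z,u)+2\langle y-z,Jz-Ju\rangle . \tag{2.2}$$

**Remark 2.1.** Besides elementary convex analysis, we use the following facts.

(i) (See [12].) $E$ is reflexive. Its dual $E^*$ is smooth and uniformly convex, so it is also strictly convex with the Kadec-Klee property. The mapping $J:E\to E^*$ is a norm-continuous bijection, and $J^{-1}$ is the duality mapping of $E^*$. In particular, $\phi$ is continuous on $E\times E$.

(ii) (See [13].) Let $D$ be a nonempty closed convex set in a smooth, strictly convex and reflexive space. Then $\phi(\cdot,x)$ has exactly one minimizer on $D$, the *generalized projection* $\Pi_Dx$. It satisfies $\langle \Pi_Dx-z,Jx-J\Pi_Dx\rangle\ge0$ for all $z\in D$.

(iii) (Fan's KKM lemma [14].) Let $K(y)\subset E$, $y\in C$, be weakly compact sets. If the convex hull of any $y_1,\dots,y_m\in C$ lies in $\bigcup_jK(y_j)$, then $\bigcap_{y\in C}K(y)\ne\emptyset$.

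**Definition 2.1.** A mapping $A:C\to E^*$ is *$\delta$-inverse-strongly monotone* ($\delta>0$) if $\langle x-y,Ax-Ay\rangle\ge\delta\|Ax-Ay\|^2$ on $C\times C$. Such a mapping is Lipschitz continuous.

The family $\{S_i\}$ is *uniformly quasi-$\phi$-asymptotically nonexpansive* if $\mathbb F\neq\emptyset$ and there are numbers $l_n\ge1$ with $l_n\to1$ such that

$$\phi(p,S_i^nx)\le l_n\phi(p,x)\qquad(p\in\mathbb F,\ x\in C,\ i,n\ge1).$$

**Definition 2.2.** We call $S:C\to C$

(1) *closed* if its graph is norm closed;

(2) *locally uniformly Lipschitz continuous* if, on each bounded subset of $C$, the iterates $S^n$ have a common Lipschitz constant;

(3) *uniformly Hölder continuous* if there are $L,\Theta>0$ with $\|S^nx-S^ny\|\le L\|x-y\|^\Theta$ for all $x,y\in C$ and $n\ge1$.

A bifunction $g:C\times C\to\mathbb R$ is *monotone* if $g(z,y)+g(y,z)\le0$ on $C\times C$. We also consider the following conditions, for all $x,y,z\in C$:

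(B$_1$) $g(z,z)=0$;

(B$_2$) $\limsup_{t\downarrow0}g(z+t(x-z),y)\le g(z,y)$;

(B$_3$) $g(z,\cdot)$ is convex and lower semicontinuous.

All three are preserved when $\langle y-z,Bz\rangle$ is added to $g(z,y)$, for any continuous $B:C\to E^*$.

The first lemma is an elementary variant, for nested sets, of the convergence theorems for projections in [15,16]. We shall apply it in both $E$ and $E^*$.

**Lemma 2.1.** *Let $X$ be a smooth, strictly convex and reflexive Banach space with the Kadec-Klee property. Let $D_0\supset D_1\supset\cdots$ be closed convex subsets with nonempty intersection $D$, let $x\in X$, and put $w=\Pi_Dx$. If $v_n\in D_n$ and $\limsup_n\phi(v_n,x)\le\phi(w,x)$, then $v_n\to w$. In particular, $\phi(v_n,x)\to0$ implies $v_n\to x$.*

**Proof.** By (2.1), $\{v_n\}$ is bounded, so each subsequence has a further subsequence $v_{n_j}\rightharpoonup v$. Every $D_n$ is weakly closed, so $v\in D$ and

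$$\phi(w,x)\le\phi(v,x)\le\liminf_j\phi(v_{n_j},x)\le\limsup_j\phi(v_{n_j},x)\le\phi(w,x).$$

Hence $v=w$ and $\phi(v_{n_j},x)\to\phi(w,x)$. Since $\langle v_{n_j},Jx\rangle\to\langle w,Jx\rangle$, we get $\|v_{n_j}\|\to\|w\|$, and thus $v_{n_j}\to w$. Therefore the whole sequence converges to $w$. For the last assertion, take $D_n=X$. □

The next statement is [7, Lemma 2.2]. It follows from two applications of Lemma 2.1.

**Lemma 2.2.** *If $a_n\to w$ and $\phi(a_n,b_n)\to0$ in $E$, then $b_n\to w$.*

**Proof.** By (2.1), $\{b_n\}$ is bounded. Writing $\phi_*$ for the function $\phi$ of the space $E^*$, we have

$$\phi_*(Jb_n,Jw)=\phi(w,b_n)=\phi(a_n,b_n)+\|w\|^2-\|a_n\|^2+2\langle a_n-w,Jb_n\rangle\to0 .$$

Lemma 2.1 in $E^*$ gives $Jb_n\to Jw$. Then $\phi(b_n,w)=2\langle b_n-w,Jb_n-Jw\rangle-\phi(w,b_n)\to0$, and Lemma 2.1 in $E$ gives $b_n\to w$. □

The last lemma is classical. Part (1) is Minty's argument, and part (2) is a case of the existence theorem of Blum and Oettli [17]. Part (2) serves only to show that the iteration can be carried out; its proof is included for completeness.

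**Lemma 2.3.** *Let $g$ satisfy* (B$_1$)–(B$_3$).

(1) *If $z\in C$ and $g(y,z)\le0$ for all $y\in C$, then $g(z,y)\ge0$ for all $y\in C$.*

(2) *If $g$ is monotone, $r>0$ and $u\in E$, then some $z\in C$ satisfies*

$$h(z,y):=g(z,y)+\tfrac1r\langle y-z,Jz-Ju\rangle\ge0,\qquad\forall y\in C.$$

**Proof.** (1) For $y_t=z+t(y-z)$ with $0<t\le1$,

$$0=g(y_t,y_t)\le t\,g(y_t,y)+(1-t)g(y_t,z)\le t\,g(y_t,y).$$

Divide by $t$ and apply (B$_2$).

(2) Put $K(y)=\{z\in C:2r\,g(y,z)+\phi(z,u)\le\phi(y,u)\}$. This set is closed and convex. It is bounded by (2.1), since $g(y,\cdot)$ has a continuous affine minorant. Hence it is weakly compact. For a finite convex combination $z=\sum_j\lambda_jy_j$ of points of $C$, convexity and monotonicity give

$$\sum_j\lambda_jg(y_j,z)\le\sum_{j,m}\lambda_j\lambda_mg(y_j,y_m)\le0,\qquad \phi(z,u)\le\sum_j\lambda_j\phi(y_j,u),$$

so $z$ lies in some $K(y_j)$. By Remark 2.1(iii), there is a point $z$ lying in every $K(y)$. For this point, (2.2) gives

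$$2r\,h(y,z)=2r\,g(y,z)+\phi(z,u)-\phi(y,u)-\phi(z,y)\le0,\qquad\forall y\in C.$$

Now apply (1) to $h$. □

## 3. Strong convergence theorem

We keep the assumptions on $E$ and $C$ from Section 1, and use the conventions $S_0=I$, $S_i^0=I$ and $l_0=1$ (any $l_0\ge1$ would do).

**Theorem 3.1.** *Assume the following.*

(C$_1$) *For $1\le k\le N$, $A_k$ is $\delta_k$-inverse-strongly monotone, $f_k$ satisfies* (B$_1$)–(B$_3$), *and there is $\beta_k\in[0,\delta_k]$ with*

$$f_k(z,y)+f_k(y,z)\le\beta_k\|A_kz-A_ky\|^2,\qquad\forall z,y\in C.$$

(C$_2$) *The mappings $S_i$ are closed and form a uniformly quasi-$\phi$-asymptotically nonexpansive family with constants $l_n$.*

(C$_3$) *Each $S_i$ is locally uniformly Lipschitz continuous or uniformly Hölder continuous, with constants and order that may depend on $i$, and $\mathbb F$ is bounded.*

(C$_4$) $\Omega=\mathbb F\cap\mathbb G\neq\emptyset$.

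*Let $r_{k,n}\ge a>0$, and let the weights $\alpha_{n,i}\ge0$ satisfy*

$$\sum_{i=0}^\infty\alpha_{n,i}=1\quad(n\ge0),\qquad\liminf_{n\to\infty}\alpha_{n,i}>0\quad(i\ge1). \tag{3.1}$$

*Starting from $x_0\in C$ and $H_0=W_0=C$, define for $n\ge0$*

$$\begin{cases}
u_{0,n}=J^{-1}\big(\sum_{i=0}^\infty\alpha_{n,i}JS_i^nx_n\big),\\[2pt]
u_{k,n}\in C\ \ (k=1,\dots,N)\ \text{ such that}\\
\qquad g_k(u_{k,n},y)+\frac1{r_{k,n}}\langle y-u_{k,n},Ju_{k,n}-Ju_{k-1,n}\rangle\ge0,\quad\forall y\in C,\\[2pt]
H_{n+1}=\{v\in H_n:\phi(v,u_{N,n})\le\phi(v,x_n)+\xi_n\},\\
W_{n+1}=\{z\in W_n:\langle x_n-z,Jx_0-Jx_n\rangle\ge0\},\\
x_{n+1}=\Pi_{H_{n+1}\cap W_{n+1}}x_0,
\end{cases}$$

*where $\xi_n=(l_n-1)\sup_{p\in\mathbb F}\phi(p,x_n)$. Then the iteration is defined for all $n$, the set $\Omega$ is closed and convex, and $x_n\to\Pi_\Omega x_0$.*

The condition $\liminf_n\alpha_{n,0}\alpha_{n,i}>0$ of [7] implies the second condition in (3.1). So this theorem contains [7, Theorem 3.1], once the misprint described in Remark 3.1 is corrected.

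**Proof.** As observed in [7], each $g_k$ satisfies (B$_1$)–(B$_3$) and is monotone, because $A_k$ is continuous and

$$g_k(z,y)+g_k(y,z)\le(\beta_k-\delta_k)\|A_kz-A_ky\|^2\le0.$$

Put $D_n=H_n\cap W_n$. The argument has four steps.

**Step 1.** The iteration is defined, and each $D_n$ is a closed convex set containing $\Omega$.

Suppose that $D_n$ has these properties and that $x_n=\Pi_{D_n}x_0$, as is the case for $n=0$. Let $p\in\Omega$. By (C$_2$) and the boundedness of $\mathbb F$,

$$\phi(p,S_i^nx_n)\le\phi(p,x_n)+\xi_n<\infty,\qquad\forall i\ge0.$$

Thus $\{S_i^nx_n\}_{i\ge0}$ is bounded, and all series below converge absolutely. So $u_{0,n}$ exists, and Lemma 2.3(2) provides $u_{1,n},\dots,u_{N,n}$.

Take $(y,z,u)=(p,u_{0,n},S_i^nx_n)$ in (2.2) and average with the weights $\alpha_{n,i}$. The pairings sum to zero by the definition of $u_{0,n}$, so

$$\phi(p,u_{0,n})+\sum_{i=0}^\infty\alpha_{n,i}\phi(u_{0,n},S_i^nx_n)=\sum_{i=0}^\infty\alpha_{n,i}\phi(p,S_i^nx_n)\le\phi(p,x_n)+\xi_n. \tag{3.2}$$

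For $1\le k\le N$, monotonicity and the definition of $u_{k,n}$ give

$$g_k(y,u_{k,n})\le\frac1{r_{k,n}}\langle y-u_{k,n},Ju_{k,n}-Ju_{k-1,n}\rangle,\qquad\forall y\in C. \tag{3.3}$$

At $y=p$ the left side is nonnegative, so (2.2) yields $\phi(p,u_{k,n})+\phi(u_{k,n},u_{k-1,n})\le\phi(p,u_{k-1,n})$. Adding these $N$ inequalities to (3.2), we obtain the main estimate

$$\sum_{i=0}^\infty\alpha_{n,i}\phi(u_{0,n},S_i^nx_n)+\sum_{k=1}^N\phi(u_{k,n},u_{k-1,n})\le\phi(p,x_n)+\xi_n-\phi(p,u_{N,n}). \tag{3.4}$$

Its left side is nonnegative, so $p\in H_{n+1}$. Also $p\in W_{n+1}$, by Remark 2.1(ii). The set $D_{n+1}$ is cut out of $D_n$ by two continuous affine inequalities, since $\|v\|^2$ cancels in the definition of $H_{n+1}$. Hence $D_{n+1}$ is closed and convex, it contains $\Omega$, and $x_{n+1}$ exists.

**Step 2.** The sequences $\{x_n\}$, $\{u_{k,n}\}$ and $\{S_i^nx_n\}$ all converge to $w=\Pi_Dx_0$, where $D=\bigcap_nD_n\supset\Omega$.

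Since $w\in D_n$, we have $\phi(x_n,x_0)\le\phi(w,x_0)$. Lemma 2.1 gives $x_n\to w$, and then $\xi_n\to0$ because $\mathbb F$ is bounded. Since $w\in H_{n+1}$,

$$\phi(w,u_{N,n})\le\phi(w,x_n)+\xi_n\to0,$$

so $u_{N,n}\to w$ by Lemma 2.2. For a fixed $p\in\Omega$, the right side of (3.4) therefore tends to $0$. In view of (3.1),

$$\phi(u_{k,n},u_{k-1,n})\to0\quad(1\le k\le N),\qquad\phi(u_{0,n},S_i^nx_n)\to0\quad(i\ge1).$$

Lemma 2.2 now passes the limit $w$ from $u_{N,n}$ successively to $u_{N-1,n},\dots,u_{0,n}$, and from $u_{0,n}$ to each $S_i^nx_n$.

**Step 3.** The point $w$ belongs to $\Omega$.

Fix $i\ge1$. Since $x_n\to w$, either alternative in (C$_3$) gives $\|S_i^nx_n-S_i^nw\|\to0$. Thus $S_i^nw\to w$, and also $S_i(S_i^nw)=S_i^{n+1}w\to w$. As $S_i$ is closed, $S_iw=w$.

Fix $1\le k\le N$ and $y\in C$. The right side of (3.3) tends to $0$, by Step 2, the continuity of $J$ and $r_{k,n}\ge a$. Lower semicontinuity gives $g_k(y,w)\le0$. Hence $w\in\mathbb G$ by Lemma 2.3(1).

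**Step 4.** The set $\Omega$ is closed and convex, and $w=\Pi_\Omega x_0$.

Steps 1–3 hold for every starting point in $C$. Start the iteration at a point $q$ of the closed convex hull of $\Omega$. The resulting set $D$ is closed, convex and contains $\Omega$, so it contains $q$. By Step 3, $q=\Pi_Dq\in\Omega$. Thus $\Omega$ is closed and convex.

Return to an arbitrary $x_0$. The point $w$ minimizes $\phi(\cdot,x_0)$ over $D$, and $w\in\Omega\subset D$. Therefore $w=\Pi_\Omega x_0$. □

**Remark 3.1.** In the printed condition (C$_1$) of [7], the norm $\|A_kz-A_ky\|$ is not squared. The square does appear in condition (B$_4$) of [7], on which the proof there relies, and in Corollary 3.1 of [7].

It cannot be omitted. Take $E=\mathbb R$, $C=[0,\frac12]$, $N=1$, $S_i=I$, $l_n=1$, $A_1z=z$ and $f_1(z,y)=2z(z-y)$. Then $f_1(z,y)+f_1(y,z)=2(z-y)^2\le|z-y|$, so the unsquared condition holds with $\beta_1=\delta_1=1$, and $\Omega=\{0,\frac12\}$. For $r_{1,n}=\frac12$ and $x_0=\frac18$, the iteration gives

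$$u_{1,n}=\min\{2x_n,\tfrac12\},\qquad x_{n+1}=\tfrac12(x_n+u_{1,n}).$$

Hence $x_n\to\frac12$, although the point of $\Omega$ nearest to $x_0$ is $0$.

The case $N=1$ of Theorem 3.1 gives [7, Corollary 3.1]. For a single mapping we obtain the following, which contains [7, Corollary 3.2].

**Corollary 3.1.** *Assume* (C$_1$)–(C$_4$) *with $S_i=S$ for all $i\ge1$. Let $r_{k,n}\ge a>0$, and let $\alpha_n\in[0,1]$ satisfy $\limsup_n\alpha_n<1$. Then the iteration of Theorem 3.1 with*

$$u_{0,n}=J^{-1}\big(\alpha_nJx_n+(1-\alpha_n)JS^nx_n\big)$$

*converges strongly to $\Pi_\Omega x_0$.*

**Proof.** Take $\alpha_{n,0}=\alpha_n$ and $\alpha_{n,i}=2^{-i}(1-\alpha_n)$ for $i\ge1$. □
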